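# A short consistency proof for the Conic Scan-and-Cover algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the Conic Scan-and-Cover algorithm of Yurochkin, Guha and Nguyen recovers both the vertices of a topic simplex and their number. Outside the stopping ball, the simplex is covered by $K$ corners, and the algorithm eventually returns exactly the longest data point of each corner. The parameter range printed in the original theorem needs a correction. We prove almost sure consistency on a range containing all of the printed one, except for a part on which we show the original statement to be false.

## 1 Introduction

A basic difficulty in topic modeling is that the number of topics is seldom known. The Conic Scan-and-Cover (CoSAC) algorithm of Yurochkin, Guha and Nguyen (2017), hereafter YGN, addresses it geometrically. The algorithm declares the data point farthest from a center to be a topic, discards a cone around that point, and repeats until only a central ball is left. Theorem 1 of YGN asserts that this procedure is consistent.

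Their argument rests on two coverage propositions and a probabilistic lemma. The first proposition uses the law of cosines and a decomposition of the simplex along the incenters of its facets. The second uses the law of sines, and the lemma uses incomplete Beta integrals to place a data point near every vertex. The last step, that the scan actually selects such points, is asserted without proof. It needs an argument, because after a cone is removed the longest remaining point might sit on the rim of that cone, far from any vertex.

We shall replace this chain by a single covering, obtained by maximizing a linear function over the simplex. The piece attached to a vertex $b_k$ lies in a cone around $b_k$, and its points satisfy $\|x-b_k\|^2\le\|b_k\|^2-\|x\|^2$. The first property lets the scan remove the piece in one step. The second forces its longest data point toward $b_k$. No triangle has to be solved and no integral computed.

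Section 2 recalls the algorithm and related work. Section 3 states the covering and the theorem, Section 4 explains why the parameter range must be corrected, and Section 5 concludes. All proofs are in the Appendix, where Sections A.1 and A.2 make up the whole consistency proof.

## 2 Geometric topic modeling

**Background and related work.** Let $\beta_1,\dots,\beta_K$, $K\ge2$, be the vertices of a topic simplex $B$. As in Latent Dirichlet Allocation (Blei et al., 2003), draw independent $\theta_m\sim\mathrm{Dir}_K(\alpha)$ with all $\alpha_k>0$, and set $p_m=\sum_k\theta_{mk}\beta_k$. In the theorem of YGN, the points $p_1,\dots,p_M$ are observed and the incenter $C_p$ of $B$ is given.

We know of no proof of that theorem besides the original. The later guarantees of Yurochkin et al. (2019) concern a different algorithm. Our proof borrows three ideas.

- Covering by cones and a central ball, and looking at the points where edges enter the ball, are due to YGN.
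- Elekes (1986) used the fact that a polytope is covered by the balls whose diameters join the origin to its vertices. See Pavlík (2026, Section 5) for a recent treatment.
- That nearly maximal norm forces proximity to a vertex is the principle behind the analysis of successive projection by Gillis and Vavasis (2014).

No result from these papers is assumed below.

**The Conic Scan-and-Cover algorithm.** Write $b_k=\beta_k-C_p$, $\tilde p_m=p_m-C_p$ and $\tilde B=B-C_p$. Let $r$ be the inradius of $B$ within its affine hull. Let $R_k=\|b_k\|$, with extreme values $R_{\min}$ and $R_{\max}$. For nonzero vectors put $d(x,y)=1-\langle x,y\rangle/(\|x\|\|y\|)$. Given $\omega>0$ and $\mathcal R>0$, define
$$\mathcal S_\omega(v)=\{x\neq0:\ d(v,x)<\omega\},\qquad \mathscr B=\{x:\ \|x\|\le\mathcal R\}.$$
With the given center, Algorithm 1 of YGN runs as follows.

> Initially $\tilde p_1,\dots,\tilde p_M$ are all active. While some active point lies outside $\mathscr B$, select the longest active point $v$, output $v+C_p$, and deactivate all points in $\mathcal S_\omega(v)$.

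The outputs are denoted by $\hat\beta_1,\dots,\hat\beta_{\hat K}$. Ties in length have probability zero, and we always resolve them by smallest index.

## 3 Geometric estimation of the topic simplex

YGN take $\mathcal R>0$ and
$$\min\{\omega_1,\omega_3\}<\omega<\omega_2, \tag{1}$$
where, with $a_{\max}$ the greatest edge length,
$$\omega_1=1-\frac r{R_{\max}},\qquad \omega_2=\max\Big\{\frac{a_{\max}^2}{2R_{\max}^2},\ \max_{i\ne k}d(b_i,b_k)\Big\},\qquad \omega_3=\max_{i\ne k}d(b_k,q_{ki}).$$
Here $q_{ki}$ is the point where the line through $b_k$ and $b_i$, oriented from $b_k$ to $b_i$, enters $\mathscr B$. YGN express $\omega_3$ by a trigonometric formula, which we match to this description in Section A.4. If one of the lines misses $\mathscr B$, their formula is undefined and we put $\omega_3=+\infty$.

We shall work with the thresholds
$$\omega_-=\min\Big\{1-\frac{\max\{r,\mathcal R\}}{R_{\max}},\ \omega_3\Big\},\qquad \omega_+=\min_{i\ne k}d(b_i,b_k).$$
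Note that $\omega_-\le\min\{\omega_1,\omega_3\}$.

### 3.1 Coverage by corners

Define the *corner* at $b_k$ as
$$T_k=\{x\in\tilde B\setminus\mathscr B:\ \langle x,b_k\rangle\ge\|x\|^2,\ \ d(x,b_k)\le\omega_-\}.$$
The first condition describes Elekes's ball with diameter $[0,b_k]$. Expanding the square, it reads
$$\|x-b_k\|^2\le R_k^2-\|x\|^2\qquad(x\in T_k). \tag{2}$$

**Proposition 1.** If $\omega_-<\omega_+$, then $\tilde B\setminus\mathscr B=T_1\cup\dots\cup T_K$.

### 3.2 Consistency of CoSAC

**Theorem 1.** Let $0<\mathcal R<R_{\min}$ and $\omega_-<\omega<\omega_+$. Almost surely, $\hat K=K$ for all large $M$ and, after relabeling, $\hat\beta_k\to\beta_k$ for every $k$. In particular, for every $\epsilon>0$,
$$\mathbb P\Big(\hat K\ne K\ \text{ or }\ \max_i\min_j\|\beta_i-\hat\beta_j\|>\epsilon\Big)\to0\quad\text{as }M\to\infty. \tag{3}$$

**Remark.** The lower threshold can be strictly better than that of (1). For a regular tetrahedron with $\mathcal R=R_{\max}/2$, the ball misses the edges and $\min\{\omega_1,\omega_3\}=2/3$, whereas $\omega_-=1/2$.

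## 4 The range of the parameters

YGN assert (3) throughout the range (1). Theorem 1 has two conditions that are absent from (1), namely $\omega<\omega_+$ and $\mathcal R<R_{\min}$. Both reflect their intention that each cone hold a single vertex and that the scan reach every vertex. Neither can be dropped.

**Proposition 2.** Let $\omega>\omega_-$. If $\omega>\omega_+$ or $\mathcal R\ge R_{\min}$, then there is an $\epsilon>0$ such that, for every sample of every size, some topic has no output within distance $\epsilon$.

Thus, for every simplex and all parameters in (1) with $\omega\ne\omega_+$, **conclusion (3) holds if and only if Theorem 1 applies**. The next example shows that (1) does contain bad values of $\omega$, and that the theorem cannot be extended to the endpoint $\omega_+$.

**Proposition 3.** Let $B$ be a right isosceles triangle and $0<\mathcal R<R_{\min}$. Both $\omega=1.6$ and $\omega=\omega_+$ satisfy (1).

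(a) If $\omega=1.6$, then $\hat K\le2$ for every sample.

(b) If $\omega=\omega_+$ and $\alpha=(1,1,1)$, then $\liminf_M\mathbb P(\hat K=2)\ge1/2$.

We do not classify the individual simplices for which (3) happens to hold at $\omega=\omega_+$.

## 5 Discussion

The proof uses the Dirichlet law only to give positive mass to every neighborhood of every vertex, so Theorem 1 holds for any distribution on $B$ with that property. It uses the incenter only as the center of a ball of radius $r$ inside $B$. Any other given point of the relative interior will do, with $r$ its distance to the relative boundary. Like the theorem of YGN, the result concerns the noiseless points $p_m$, and it makes no claim about their second algorithm for documents of finite length.

## A Proofs of main theorems

### A.1 Coverage by corners

**Proof of Proposition 1.** Let $x\in\tilde B\setminus\mathscr B$ and $\rho=\max\{r,\|x\|\}$. The point $\rho x/\|x\|$ lies in $\tilde B$, being either $x$ itself or a point of the inscribed ball. The linear function $\langle x,\cdot\rangle$ attains its maximum over $\tilde B$ at some vertex $b_k$, so
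$$\langle x,b_k\rangle\ge\rho\|x\|.$$
This gives both $\langle x,b_k\rangle\ge\|x\|^2$ and $d(x,b_k)\le1-\max\{r,\mathcal R\}/R_{\max}$. It remains to show that $d(x,b_k)\le\omega_3$ when $\omega_-=\omega_3$. In that case $\omega_3<1$ and $\omega_3<\omega_+$.

The segment $[b_k,x]$ lies in the half-space $\langle x,\cdot\rangle\ge\|x\|^2$, so it misses $\mathscr B$. In particular $b_k\notin\mathscr B$, and for each $i\ne k$ the line through $b_k$ and $b_i$ meets $\mathscr B$ on only one side of $b_k$. This is the side of $b_i$. Otherwise $b_k$ would lie between $b_i$ and $q_{ik}$, giving $\omega_+\le d(b_i,b_k)\le d(b_i,q_{ik})\le\omega_3$.

Hence each edge vector $b_i-b_k$ is a positive multiple of $q_{ki}-b_k$. As $x-b_k$ is a nonnegative combination of these edge vectors, we can write
$$x=b_k+t(q-b_k),\qquad t\ge0,\quad q\in\mathrm{Conv}\{q_{ki}:i\ne k\}\subseteq\mathscr B.$$
Since $[b_k,x]$ misses $\mathscr B$, we have $t<1$. So $x$ is a convex combination of $b_k$ and the points $q_{ki}$. All of these lie in the cone $\{z:\langle z,b_k\rangle\ge(1-\omega_3)R_k\|z\|\}$, which is convex because $\omega_3<1$. Therefore $x$ lies in it too, that is, $d(x,b_k)\le\omega_3$. ∎

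### A.2 Consistency of CoSAC

**Proof of Theorem 1.** Every neighborhood of a vertex has positive probability, so almost surely every $b_k$ lies in the closure of $\{\tilde p_1,\tilde p_2,\dots\}$. Fix such a sequence. Let $y_k$ be the longest of those points $\tilde p_1,\dots,\tilde p_M$ that lie in $T_k$.

*The points $y_k$ converge to the vertices.* A point of $\tilde B$ close enough to $b_k$ lies outside $\mathscr B$, since $R_k>\mathcal R$. It also lies outside $T_j$ for $j\ne k$, since $d(b_k,b_j)>\omega_-$. By Proposition 1 it lies in $T_k$. So $y_k$ exists for large $M$ and $\liminf_M\|y_k\|\ge R_k$. Now (2) gives $y_k\to b_k$.

*The scan selects exactly these points.* Since $y_k/\|y_k\|\to b_k/R_k$, we have $d(x,y_k)\to d(x,b_k)$ uniformly in $x\ne0$. Because $\omega_-<\omega<\omega_+$, it follows that for all large $M$,
$$T_k\subseteq\mathcal S_\omega(y_k)\quad\text{and}\quad y_j\notin\mathcal S_\omega(y_k)\qquad\text{for all }j\ne k. \tag{4}$$
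Suppose that the points selected so far are $\{y_j:j\in J\}$, as is true initially with $J=\emptyset$. By (4), every $y_k$ with $k\notin J$ is still active. By (4) and Proposition 1, every active point outside $\mathscr B$ lies in a corner $T_k$ with $k\notin J$, whose longest data point is $y_k$. So the scan stops if $J=\{1,\dots,K\}$, and otherwise it next selects some $y_k$ with $k\notin J$.

By induction, the outputs are exactly the $K$ points $y_k+C_p$, which converge to the topics. Almost sure convergence implies (3). ∎

### A.3 The range of the parameters

Any two selected points $v,v'$ satisfy $d(v,v')\ge\omega$, because the later one survived the cone of the earlier one.

**Proof of Proposition 2.** Suppose $\omega>\omega_+$, and take $i\ne k$ with $d(b_i,b_k)<\omega$. For small $\epsilon$, the closed $\epsilon$-balls about $b_i$ and $b_k$ are disjoint, and $d(v,v')<\omega$ whenever $v$ is in one and $v'$ in the other. So they cannot both contain a selected point.

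Otherwise $\omega_-<\omega\le\omega_+$ and $R_k\le\mathcal R$ for some $k$. Then $T_k$ is empty by (2). By Proposition 1, every selected point lies in some $T_j$ with $j\ne k$. These sets are at positive distance from $b_k$, since $d(b_k,b_j)>\omega_-$. ∎

**Proof of Proposition 3.** Let $b_1,b_2$ be the acute vertices. The angles at the incenter are $\angle(b_1,b_2)=3\pi/4$ and $\angle(b_1,b_3)=\angle(b_2,b_3)=5\pi/8$. Hence
$$\omega_1<1<\omega_+<1.6<1+1/\sqrt2\le\omega_2.$$

(a) The selected vectors make pairwise angles greater than $2\pi/3$. A plane contains at most two such vectors.

(b) The data are uniform on $\tilde B$, and the cones have half-angle $5\pi/8$. For $k=1,2$, let $U_k$ be the intersection of $\tilde B$ with a small disc about $b_k$. The cone about any point of one of these sets contains that set and misses the other. Since $R_1=R_2>R_3$, with probability tending to one the first two selections are the longest data points $u_1\in U_1$ and $u_2\in U_2$.

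Each $U_k$ is symmetric about the angle bisector through $0$ and $b_k$. Reflecting the data within both sets preserves their law and their lengths, and it changes the sign of $\angle(u_1,u_2)-3\pi/4$. This quantity is almost surely nonzero, so it is positive with probability tending to $1/2$. When it is positive, both arcs between the directions of $u_1$ and $u_2$ are shorter than $5\pi/4$. The two cones then cover all directions, and the scan stops. ∎

### A.4 The formula for $\omega_3$

This section only translates notation. Equation (1) of YGN defines $\omega_3=1-\min_{i\ne k}F_k(\gamma_{ki})$, where
$$F_k(\gamma)=\frac{R_k\sin^2\gamma}{\mathcal R}+\cos\gamma\,\sqrt{1-\frac{R_k^2\sin^2\gamma}{\mathcal R^2}}.$$
Their additional truncation at $1$ has no effect, since $F_k\le1$. They denote the angle by $(b_i,b_k)$, and the figure accompanying their proof places it at the vertex, so that $\gamma_{ki}=\angle(-b_k,\,b_i-b_k)$.

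Let $e$ be the unit vector along $b_i-b_k$ and $\gamma=\gamma_{ki}$. The smaller root of $\|b_k+te\|=\mathcal R$ is $t=R_k\cos\gamma-\sqrt{\mathcal R^2-R_k^2\sin^2\gamma}$. Therefore
$$1-d(b_k,q_{ki})=\frac{R_k-t\cos\gamma}{\mathcal R}=F_k(\gamma),$$
in agreement with Section 3.

Our results also cover the other possible reading, in which $\gamma_{ki}$ is the angle between $b_i$ and $b_k$ at the center. Choose $k$ with $R_k=R_{\max}$. Since $0\in\tilde B$, some $i$ has $\cos\gamma_{ki}\le0$. If the square root is real, then $\sin\gamma_{ki}\le\mathcal R/R_{\max}$, and so $F_k(\gamma_{ki})\le\mathcal R/R_{\max}$. The resulting threshold is at least $1-\mathcal R/R_{\max}\ge\omega_-$. Under either reading, then, our range (1) implies $\omega>\omega_-$.
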